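\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Hm}{H_{\rm m}}
\newcommand{\drm}{\mathrm d}
\newcommand{\lsb}{\ell_{\rm sb}}
\newcommand{\ltc}{\ell_{\rm tc}}
\newcommand{\Csb}{\mathcal C^{\rm sb}_N}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Responsiveness incentives from few meter readings:\\ target contracts and a sharp constant for large consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
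The optimal demand response contract of A\"id, Possama\"i and Touzi charges for the quadratic variation of consumption. We determine the worst--case loss from doing without this charge for large consumers. Our contracts bill energy at the consumer's marginal value and add an arbitrary Lipschitz function of $n$ readings of consumption at fixed dates. The cost of a contract is the producer's shortfall relative to a perfectly predictable consumer.

For a consumer of size $N$ and $1\ll n\ll N$, a rebate with a concave charge for missing a target asymptotically costs at most
\[
C_\star=\big(1-(2-\sqrt2)e^{-1/2}\big)^{-1}\approx1.551
\]
times the second best, whatever the other parameters. If the marginal cost and value of energy agree, one reading gives this guarantee at every size. No contract in our class with $o(N)$ readings has a better guarantee, and linear rebates have no constant guarantee at all. For a risk--neutral producer and $1\ll n\ll N$, we compute the limiting optimal cost and show that target contracts attain it. The lower bound rests on the fact that the consumer's value function, seen from his own trajectory, is close to a travelling wave most of the time.
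\end{abstract}

\section{Introduction}

This paper asks how much of the benefit of responsiveness incentives survives when the meter is read only a few times. In the model of A\"id, Possama\"i and Touzi \cite{APT}, a consumer makes hidden efforts to reduce the level and the volatility of his consumption during a price event. The optimal contract combines a rebate on energy with a charge on the quadratic variation of consumption.

That charge needs the whole consumption path and is hard to explain to a customer. Following Chao (2011) \cite{Chao}, the authors suggest in \cite[Section 4.4]{APT} a charge proportional to the distance between the energy consumed and an agreed target. They note that this is sub--optimal, but do not quantify the loss. We study a version of their suggestion in which the target applies to the level of consumption at the reading dates. We compare it with the second best and with other ways of using the readings.

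\medskip
We keep their model and make the size $N$ of the consumer explicit, by replicating each usage $N$ times. A \emph{metered contract} bills energy at the consumer's marginal value and adds a Lipschitz function of $n$ readings at deterministic dates. There is no bound on the Lipschitz constant. The consumer still observes and acts in continuous time, so he can exploit every nonlinearity of the contract. The \emph{cost} of a contract is the producer's loss of certainty equivalent relative to a consumer without noise.

We obtain three results. First, explicit target contracts cost at most $C_\star\approx1.551$ times the second best, up to a relative error of order $1/n+\sqrt{n/N}$. This holds in peak and off--peak periods, for any usages and any risk aversion of the producer. When the marginal cost and value of energy agree, one reading is enough and there is no error term. Second, $C_\star$ cannot be lowered by any metered contracts with $o(N)$ readings. Third, for a risk--neutral producer and $1\ll n\ll N$, target contracts are asymptotically optimal among metered contracts, and the limiting cost is given by a minimisation over two real parameters. The curvature of these contracts is needed: linear rebates can cost an arbitrarily large multiple of the second best.

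\medskip
The main work is the lower bound. Between readings, the consumer's marginal value of consumption solves a viscous conservation law with nonlinear viscosity and a flux that is not convex. The producer chooses its terminal data freely. We show that a bound on her cost forces an interior bound on the solution. It follows that the solution rarely crosses its own translates, so that the consumer mostly sees a travelling wave. The only non--constant waves near which he spends a positive fraction of his time are the target contracts.

\medskip
Our work belongs to the theory of continuous--time contracts initiated by Holmstr\"om and Milgrom (1987) \cite{HM}. Sung (1995) \cite{Sung} added volatility control, with a principal who sees only terminal output, and obtained linear contracts. Cvitani\'c et al.\ (2017, 2018) \cite{CPT17,CPT18} introduced contracts indexed on quadratic variation. Their reduction is revisited in \cite{CH,CHPT}, and \cite{EHMP} extends the demand response model to a continuum of consumers. The closest comparisons to ours are those of \cite{CPT17} and \cite[Section 4.2]{APT}, which evaluate numerically the gain over linear contracts. Lai et al.\ \cite{LDL} prove constant--factor guarantees for commitment contracts on electrical loads, in a model of adverse selection. We know of no earlier worst--case bound on the value of observing quadratic variation.

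On the analytic side, Gallay and Scheel \cite{GS} show that the limit sets of viscous conservation laws with convex flux contain constants or shocks; see also Bressan et al.\ \cite{BCS}. We need a statement about most times along a random path, uniformly in the data. We borrow the comparison of dissipation with boundary flux from Gallay and Slijep\v cevi\'c \cite{GSl}, and the idea that crossings must vanish on average from Slijep\v cevi\'c \cite{Sl}. We measure crossings by Kruzhkov's inequality \cite{Kr}. The gradient bound is a Bernstein argument in the manner of Souplet and Zhang \cite{SZ}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:main} the results. Section~\ref{sec:num} illustrates them with one usage, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{The model}\label{sec:model}

The model is that of \cite{APT}, with the coefficients $\mu_i$ and $\sigma_j^2$ multiplied by a size parameter $N\ge1$. Every value of $N$ therefore gives an instance of their model. When $N$ varies, all other parameters are fixed.

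\subsection{The consumer}

The consumer chooses adapted efforts $\alpha_t\in A:=\prod_i[0,\mu_iA_{\max}]$ and $\beta_t\in[\varepsilon,1]^d$, where $0<\varepsilon<1$. His consumption starts from a known baseline $X_0$ and solves, in the weak sense,
\[
\drm X_t=-N\alpha_t\cdot\mathbf 1\,\drm t+\sqrt N\,\sigma(\beta_t)\cdot\drm W_t,\quad t\in[0,T],\qquad \sigma(\beta):=\big(\sigma_j\sqrt{\beta_j}\big)_{j\le d}.
\]
Effort costs $Nc_t$ per unit of time, where $c_t:=c_1(\alpha_t)+\frac12c_2(\beta_t)$ and
\[
c_1(\alpha):=\frac12\sum_i\frac{\alpha_i^2}{\mu_i},\qquad c_2(\beta):=\sum_j\frac{\sigma_j^2}{\lambda_j}\big(\beta_j^{-1}-1\big).
\]
All these coefficients are positive. The consumer has risk aversion $r>0$ and marginal value of energy $\kappa$. Given a payment $\xi$, he maximises
\[
\E\Big[-\exp\Big(-r\Big(\xi+\int_0^T(\kappa X_t-Nc_t)\drm t\Big)\Big)\Big].
\]
He accepts the contract if his certainty equivalent is at least $L_0$.

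\subsection{The producer}

The producer has marginal cost of energy $\theta$, marginal cost of volatility $h>0$ and risk aversion $p\ge0$. She evaluates a random loss $\Lambda$ by $\Ec_p(\Lambda):=p^{-1}\log\E[e^{p\Lambda}]$, with $\Ec_0:=\E$. Set
\[
\delta:=\kappa-\theta,\qquad k(t):=\delta(T-t),\qquad \Hm(z):=\max_{\alpha\in A}\{-z\,\alpha\cdot\mathbf 1-c_1(\alpha)\}.
\]
Since $\delta\int_0^TX_t\drm t=\delta TX_0+\int_0^Tk\,\drm X$, a consumer without noise would leave her at best $\delta TX_0+N\int_0^T\Hm(k)\drm t-L_0$. The \emph{cost} of a contract is her shortfall from this amount, under the consumer's best response:
\[
\Cc(\xi):=\Ec_p\Big(\xi+\theta\int_0^TX_t\drm t+\frac h2\langle X\rangle_T\Big)+\delta TX_0+N\int_0^T\Hm(k(t))\drm t-L_0 .
\]

A \emph{metered contract with $n$ readings} has the form
\begin{equation}\label{eq:metered}
\xi=\varphi(X_{t_1},\dots,X_{t_n})-\kappa\int_0^TX_t\drm t,\qquad 0=t_0<t_1<\dots<t_n=T,
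\end{equation}
with deterministic dates and $\varphi$ Lipschitz. The last term is the ordinary energy bill; in the calibration of \cite{APT}, $\kappa$ is the normal tariff. The dates, the function $\varphi$ and its Lipschitz constant may all depend on $N$. The class includes charges on realised variance, capped at any level. We write $\Cc_{N,n}$ for the infimum of $\Cc(\xi)$ over accepted contracts of this form.

\subsection{Consumer's optimal response and the second best}

Let $\bar\mu:=\sum_i\mu_i$, $\bar a:=\bar\mu A_{\max}$, $s_1:=\sum_j\sigma_j^2$ and $s_0:=\varepsilon s_1$. Define
\begin{align*}
a(z)&:=\Hm'(z)=-\bar\mu(z^-\wedge A_{\max}), & D(k,z)&:=\Hm(k)-\Hm(z)-a(z)(k-z),\\
F(q)&:=\min_\beta\{q|\sigma(\beta)|^2+c_2(\beta)\}, & S(q)&:=F'(q)=\sum_j\sigma_j^2\Big(\varepsilon\vee\big(1\wedge(\lambda_jq^+)^{-1/2}\big)\Big).
\end{align*}
Per unit of size, $a(z)$ is the drift induced by a payment rate $z$, and $S(q)$ is the variance induced by a price $q$ for volatility. In the notation of \cite{APT}, $F(q)=-2H_{\rm v}(-q)$.

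The function $a$ is Lipschitz and non--decreasing, with values in $[-\bar a,0]$. The function $S$ is Lipschitz and non--increasing, with values in $[s_0,s_1]$. Thus $F$ is a concave increasing bijection of $\R$, with $F(0)=0$. Finally, $D$ is non--negative and $\bar a$--Lipschitz in $k$.

By \cite[Section 3.2 and Appendix A.3]{APT}, the least cost over all path--dependent contracts is
\begin{equation}\label{eq:sb}
\Csb:=N\int_0^T\lsb(k(t))\drm t,\qquad \lsb(k):=\min_{z\in\R}\Big\{D(k,z)+\frac12F\big(h+rz^2+p(z-k)^2\big)\Big\}.
\end{equation}
The case $p=0$ follows from the same reduction \cite{CPT18}. Our proofs use only the formula \eqref{eq:sb}.

\begin{Proposition}[Consumer's best response]\label{prop:br}
A metered contract has a unique best response. On $[t_{i-1},t_i]$, given the earlier readings, the consumer's continuation certainty equivalent is $Y_t=u(t,X_t)$, where $u_x$ is bounded and $u$ is a classical solution, for $t<t_i$, of
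\begin{equation}\label{eq:hjb}
N^{-1}u_t+\Hc(u_x,u_{xx})=0,\qquad \Hc(z,g):=\Hm(z)-\tfrac12F(rz^2-g).
\end{equation}
With $Z:=u_x$ and $q:=ru_x^2-u_{xx}$, consumption has drift $Na(Z)$ and variance rate $NS(q)$.
\end{Proposition}

\begin{proof} See Appendix~\ref{app:br}. \end{proof}

The consumer thus has two reasons to be responsive: his exposure to risk $ru_x^2$, and the concavity $-u_{xx}$ of his value function.

\section{Main results}\label{sec:main}

\subsection{Target contracts}

Fix a payment rate $z\in\R$ and a curvature $\pi\ge0$. Set $q_0:=rz^2+\pi$ and define the \emph{profile} $U$ by
\begin{equation}\label{eq:profile}
U''=r(U')^2-Q(U'),\quad U(0)=0,\quad U'(0)=z,\qquad Q(\zeta):=F^{-1}\big(F(q_0)+2D(\zeta,z)\big).
\end{equation}
The map $\zeta\mapsto r\zeta^2-Q(\zeta)$ is locally Lipschitz and equals $-\pi$ at $z$. It tends to $+\infty$ at both ends, because $Q$ has at most linear growth. If $\pi=0$, then $U(y)=zy$. If $\pi>0$, then $U'$ decreases strictly between the two zeros of this map that surround $z$. So $U$ is concave and Lipschitz, a two--slope schedule with a rounded corner. For instance, without drift effort and with $z=0$, we have $U(y)=-r^{-1}\log\cosh(\sqrt{r\pi}\,y)$.

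Over a period $[s,s']$, the pair $(z,\pi)$ sets the target $X_s+Na(z)(s'-s)$ and pays
\begin{equation}\label{eq:target}
U\big(X_{s'}-X_s-Na(z)(s'-s)\big)+N(s'-s)\Big(\tfrac12F(q_0)+za(z)-\Hm(z)\Big).
\end{equation}
A \emph{target contract with $n$ readings} divides $[0,T]$ into $n$ equal periods and assigns a deterministic pair to each. It is the contract \eqref{eq:metered} in which $\varphi$ is $L_0$ plus the sum of the payments \eqref{eq:target}.

\begin{Proposition}[Guarantee for target contracts]\label{prop:upper}
Let $C_\star:=\big(1-(2-\sqrt2)e^{-1/2}\big)^{-1}$ and $p\ge0$. Target contracts are accepted, and the following holds.

\smallskip
\noindent{\rm (i)} If $\delta=0$, then for every $N\ge1$ some target contract with one reading satisfies $\Cc(\xi)\le C_\star\Csb$.

\smallskip
\noindent{\rm (ii)} For any $\delta$, there is a constant $K$, independent of $N$ and $n$, such that for $1\le n\le N$ some target contract with $n$ readings satisfies
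\[
\Cc(\xi)\le C_\star\Csb+K\Big(\frac Nn+\sqrt{nN}\Big).
\]
\end{Proposition}

\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

As $\Csb$ is a positive multiple of $N$, any factor above $C_\star$ is reached for all large consumers with a number of readings that does not grow with their size.

The source of the loss is easiest to see when $\delta=0$ and there is no drift effort. A price $\pi$ on quadratic variation costs the producer $\frac12(F(\pi)+(h-\pi)S(\pi))$ per unit of size and time, because she collects the charge. A target contract induces the same effort, but the amount $\frac12\pi S(\pi)$ becomes a risk premium and is lost. She is left, asymptotically, with $\frac12(F(\pi)+hS(\pi))$.

\subsection{Lower bound}

Under the pair $(z,\pi)$, the distance to the moving target is a diffusion with speed density
\[
m(y):=\frac1{S(Q(U'(y)))}\exp\Big(\int_0^y\frac{2\,(a(U'(x))-a(z))}{S(Q(U'(x)))}\drm x\Big).
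\]
Call the pair \emph{stable} if $\pi=0$ or $m$ is integrable. Its mean variance $\bar S(z,\pi)$ is $S(rz^2)$ in the first case, and $\int S(Q(U'))\,m\big/\!\int m$ in the second. Define
\begin{equation}\label{eq:ltc}
\ltc(k):=\inf_{(z,\pi)\ {\rm stable}}\Big\{D(k,z)+\frac12F(rz^2+\pi)+\frac h2\bar S(z,\pi)\Big\}.
\end{equation}
This function is $\bar a$--Lipschitz and does not depend on $p$.

\begin{Proposition}[Limiting cost of metered contracts]\label{prop:lower}
Consider any sequence of pairs $(N,n)$ with $N\to\infty$ and $n/N\to0$.

\smallskip
\noindent{\rm (i)} For every $p\ge0$,
\[
\liminf\frac{\Cc_{N,n}}N\ge\int_0^T\ltc(k(t))\drm t .
\]
{\rm (ii)} Suppose that $p=0$, and that $\delta=0$ or $n\to\infty$. Then $\Cc_{N,n}/N$ converges to this integral, and target contracts attain the limit.
\end{Proposition}

\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{Corollary}[The constant is sharp]\label{cor:sharp}
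Let $\delta=0$, and fix $r>0$, $p\ge0$, $h>0$, $T>0$ and $\eta>0$. There are finitely many usages and a value of $\varepsilon$ such that
\[
\liminf\Cc_{N,n}/\Csb\ge C_\star-\eta\qquad\text{whenever $N\to\infty$ and $n/N\to0$.}
\]
Hence, for each fixed $n\ge1$, the supremum of $\Cc_{N,n}/\Csb$ over all models with $\delta=0$ is exactly $C_\star$.
\end{Corollary}

\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

When $\delta=0$, the second--best price of energy in \cite{APT} is $\kappa$. The corollary therefore concerns the contracts obtained from theirs by replacing the volatility charge with a Lipschitz function of the readings.

\subsection{Comparisons}

The gap to the second best is not confined to worst--case consumers.

\begin{Corollary}[Readings needed to approach the second best]\label{cor:gap}
Suppose that $p=0$ or $\delta=0$, and that $\lambda_jh>1$ for some usage. There is $\eta>0$ such that $\Cc_{N,n}\ge(1+\eta)\Csb$ for all large $N$ and all $n\le\eta N$.
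\end{Corollary}

Next, call $\xi=y_0+\int_0^Tz(t)\drm X_t-\kappa\int_0^TX_t\drm t$ a \emph{linear rebate}, where $y_0$ is a constant and $z$ is bounded, measurable and deterministic. Up to a fixed payment, these include all rebates with a bounded deterministic price for energy. A linear rebate already induces some responsiveness, through $q=rz^2$. It differs in this respect from the benchmark of \cite[Section 3.3]{APT}, where volatility stays at its nominal level.

\begin{Proposition}[Linear rebates have no guarantee]\label{prop:linear}
Fix $r>0$, $p\ge0$, $\delta<0$, $T>0$ and $C>0$. There are $h>0$ and a consumer with one usage such that, for every $N$, every accepted linear rebate costs at least $C\,\Csb$.
\end{Proposition}

Both results are proved in Appendix~\ref{app:comp}.

\section{Numerical illustration}\label{sec:num}

Take $\delta=0$ and one usage, with $x:=\lambda h\ge1$ and $\varepsilon\le x^{-1/2}$. Let $N\to\infty$ with $n=o(N)$, and then let $\bar\mu\to0$. By \eqref{eq:pathwise} and \eqref{eq:smallmu} below, for every $p\ge0$ the upper and lower limits of $\Cc_{N,n}/\Csb$ tend to
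\[
\frac{\min_{q\ge0}\{F(q)+hS(q)\}}{F(h)}=
\begin{cases}
x/(2\sqrt x-1), & x\le3+2\sqrt2,\\
(2\sqrt{2x}-1)/(2\sqrt x-1), & x\ge3+2\sqrt2.
\end{cases}
\]
\begin{center}
\begin{tabular}{|l|ccccccc|}
\hline
$\lambda h$ & $1$ & $2$ & $4$ & $3+2\sqrt2$ & $18$ & $50$ & $\to\infty$\\ \hline
Cost ratio & $1$ & $1.094$ & $1.333$ & $1.522$ & $1.470$ & $1.446$ & $\sqrt2$\\ \hline
\end{tabular}
\end{center}
With continuous metering, responsiveness is worth buying as soon as $\lambda h>1$. In the limit above, the threshold rises to $3+2\sqrt2$, and beyond it the best curvature is $\pi=h/2$. One usage already comes within two percent of $C_\star$.

\section{Conclusion}\label{sec:conc}

For large consumers, replacing the charge on quadratic variation by target contracts on a few readings multiplies the cost by at most $C_\star$, up to an arbitrarily small error. No metered contracts with $o(N)$ readings improve this guarantee. For a risk--neutral producer and $1\ll n\ll N$, target contracts are asymptotically the best use of the readings.

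We have not found the exact limiting cost for a risk--averse producer in general. Our lower bounds are asymptotic in the size of the consumer and concern the class \eqref{eq:metered}. They do not cover random reading dates or nonlinear functions of the energy consumed between readings.

\appendix
\section{Technical proofs}

In Appendices~\ref{app:br}--\ref{app:lower} we multiply time by $N$. The consumer then has size one, the horizon is $NT$, and $k(t)$ stands for $\delta(T-t/N)$. Equation \eqref{eq:hjb} is read with $N=1$. The letter $K$ denotes constants independent of $N$, of $n$ and of the length $L$ of the period under study.

\subsection{Proof of Proposition \ref{prop:br}}\label{app:br}

The energy bill cancels the consumer's benefit, so he receives $\varphi-\int c_t\drm t$. Given a Lipschitz continuation value $\psi$ at $t_i$, set
\[
V(t,x):=\inf_{\alpha,\beta}\E_{t,x}\Big[\exp\Big(-r\psi(X_{t_i})+r\int_t^{t_i}c_s\drm s\Big)\Big],\qquad u:=-r^{-1}\log V.
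\]
By translation invariance, $u$ is Lipschitz in $x$ and in any parameters in which $\psi$ is Lipschitz. The function $V$ is a continuous viscosity solution \cite{FS} of the concave, uniformly parabolic equation
\begin{equation}\label{eq:V}
V_t+\min_{\alpha,\beta}\Big\{-\alpha\cdot\mathbf 1\,V_x+\tfrac12|\sigma(\beta)|^2V_{xx}+r\big(c_1(\alpha)+\tfrac12c_2(\beta)\big)V\Big\}=0.
\end{equation}
It is classical for $t<t_i$ by the Evans--Krylov theorem \cite{Kry,Wang}, and \eqref{eq:V} is equivalent to \eqref{eq:hjb}. The minimiser in \eqref{eq:V} is unique, with drift $a(Z)$ and variance $S(q)$. These coefficients are bounded, continuous for $t<t_i$ and non--degenerate, so they define a unique law \cite{SV}. The usual verification argument and backward induction on $i$ complete the proof. \qed

\medskip
We record two consequences. The optimal effort costs $c=Za(Z)-\Hm(Z)+\frac12(F(q)-qS(q))$, and It\^o's formula gives
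\begin{equation}\label{eq:Y}
\drm Y=\big(c+\tfrac r2S(q)Z^2\big)\drm t+Z\big(\drm X-a(Z)\drm t\big).
\end{equation}
Define the loss over $[s,s']$ by
\[
\Lambda_{s,s'}:=Y_{s'}-Y_s+\int_s^{s'}\Big(\Hm(k)\drm t-k\,\drm X+\frac h2\drm\langle X\rangle\Big).
\]
Then
\begin{equation}\label{eq:cost}
\Cc(\xi)=Y_0-L_0+\Ec_p(\Lambda_{0,NT}),\qquad \E[\Lambda_{s,s'}]=\E\int_s^{s'}\ell(k,Z,q)\drm t,
\end{equation}
where
\begin{equation}\label{eq:ell}
\ell(k,\zeta,q):=D(k,\zeta)+\tfrac12\big(F(q)+(h+r\zeta^2-q)S(q)\big)\ \ge\ \tfrac12rs_0\zeta^2.
\end{equation}
The inequality holds because $F(q)-qS(q)$ is a value of $c_2$.

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

We first describe the response to one target period, shifted to $[0,L]$. By substitution,
\[
u(t,x):=U(x-a(z)t)+t\big(\tfrac12F(q_0)+za(z)-\Hm(z)\big)
\]
solves \eqref{eq:hjb}, with $q=Q(U')\ge q_0$, and $u(0,0)=0$. By verification, each payment \eqref{eq:target} has certainty equivalent zero net of effort. So a target contract has $Y_0=L_0$, and the losses of its periods are independent.

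Let $y_t$ be the distance to the moving target. Its drift $a(U'(y))-a(z)$ is bounded by $\bar a$ and never has the sign of $y$. Its variance rate is at most $S(q_0)$. It\^o's formula and Gronwall's lemma give, for any starting point and any $\vartheta\in\R$,
\begin{equation}\label{eq:y}
\E[y_L^2]\le y_0^2+s_1L,\qquad \E[\cosh(\vartheta y_L)]\le\cosh(\vartheta y_0)\,e^{\vartheta^2S(q_0)L/2}.
\end{equation}
In a target contract, $y_0=0$. Substituting $\drm X=a(z)\drm t+\drm y$ in the definition of the loss yields
\begin{equation}\label{eq:block}
\Lambda_{0,L}=\int_0^L\Big(D(k,z)+\frac12F(q_0)+\frac h2S(Q(U'(y_t)))\Big)\drm t+U(y_L)-U(y_0)-\int_0^Lk\,\drm y .
\end{equation}

\begin{Lemma}\label{lem:scalar}
For $x\ge0$ and $P>0$, there is $\pi\in[0,P]$ with $F(x+\pi)+PS(x+\pi)\le C_\star F(x+P)$.
\end{Lemma}

\begin{proof}
Let $G(y):=F(x+Py)$ and $g:=\min_{[0,1]}(G+G')$. We must show that $g\le C_\star G(1)$. The function $e^y(g-G(y))$ is non--increasing and $G(0)\ge0$, so $g-G(\frac12)\le e^{-1/2}g$.

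Both $\sqrt q\,S(q)=\sum_j\sigma_j^2\big(\varepsilon\sqrt q\vee(\sqrt q\wedge\lambda_j^{-1/2})\big)$ and $y/(x+Py)$ are non--decreasing. Hence so is $\sqrt y\,G'(y)$, and
\[
G(1)-G(\tfrac12)\ge G'(\tfrac12)\int_{1/2}^1\frac{\drm y}{\sqrt{2y}}\ge(\sqrt2-1)\big(g-G(\tfrac12)\big).
\]
Therefore $g-G(1)\le(2-\sqrt2)\big(g-G(\frac12)\big)\le(2-\sqrt2)e^{-1/2}g$.
\end{proof}

The first step alone, used up to $y=1$, gives the factor $e/(e-1)$. It is the differential inequality of the ski--rental problem \cite{KMMO}. The improvement to $C_\star$ comes from the form of $c_2$.

\medskip
\noindent{\bf Proof of (i).} Here $k=0$ and $\lsb(0)=\frac12F(h)$. Take one period and $z=0$. Then $U\le0$, and \eqref{eq:block} gives, almost surely,
\begin{equation}\label{eq:pathwise}
\Lambda_{0,NT}\le\tfrac12NT\big(F(\pi)+hS(\pi)\big).
\end{equation}
Apply Lemma~\ref{lem:scalar} with $x=0$ and $P=h$.

\medskip
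\noindent{\bf Proof of (ii).} Consider a period of length $L=NT/n\ge T$, and let $k_0$ be the value of $k$ at its start. On this period, $|k-k_0|\le|\delta|T/n$. Let $z$ be a minimiser for $\lsb(k_0)$. Since $\frac12rs_0z^2\le\lsb(k_0)$, we have $|z|\le K$. Choose $\pi$ by Lemma~\ref{lem:scalar}, with $x=rz^2$ and $P=h+p(z-k_0)^2$. As $U(y)\le zy$, \eqref{eq:block} gives
\[
\Lambda_{0,L}\le L\Big(D(k_0,z)+\frac12F(q_0)+\frac h2S(q_0)\Big)+\frac{KL}n+(z-k_0)y_L+R,\qquad R:=\int_0^L(k_0-k)\drm y .
\]
If $p=0$, the last two terms have expectation at most $K(\sqrt L+L/n)$. If $p>0$, use H\"older's inequality with $p':=p(1+1/n)$ and $p'':=p(n+1)$, for which $1/p'+1/p''=1/p$. By \eqref{eq:y} and the bounds on the coefficients of $y$,
\[
\Ec_{p'}\big((z-k_0)y_L\big)\le\frac{p'}2S(q_0)(z-k_0)^2L+\frac{\log2}{p'},\qquad \Ec_{p''}(R)\le\frac{KL}n+\frac{Kp''L}{n^2}.
\]
In both cases,
\begin{align*}
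\Ec_p(\Lambda_{0,L})&\le L\Big(D(k_0,z)+\frac12\big(F(q_0)+PS(q_0)\big)\Big)+K\Big(\frac Ln+\sqrt L\Big)\\
&\le C_\star L\,\lsb(k_0)+K\Big(\frac Ln+\sqrt L\Big).
\end{align*}
Sum over the $n$ independent periods. The function $\lsb$ is locally Lipschitz, so replacing the Riemann sum by the integral adds at most $KN/n$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We first fix a constant $k\in\R$. Given a $C^1$ function $Z(t,x)$, set $q:=rZ^2-Z_x$. Let $X$ be the diffusion started from $0$ with drift $a(Z)$ and variance rate $S(q)$, and define
\[
J_t(Z):=\frac1t\,\E\int_0^t\ell(k,Z,q)(s,X_s)\drm s .
\]
We equip $C^1(\R^2)$ with locally uniform convergence of functions and first derivatives. The law of $X$ depends continuously on $Z$ \cite[Chapter 11]{SV}, and $\ell\ge0$. So $J_t$ is lower semicontinuous.

\subsubsection*{Travelling waves}

A \emph{wave} is a bounded $C^1$ function $Z(t,x)=\zeta(x-vt)$ such that $\Hc(\zeta,\zeta')=v\zeta+b$, for constants $v$ and $b$. We use the ergodic theorem for one--dimensional diffusions with bounded, non--degenerate coefficients \cite[Chapter 23]{Kal}. If the speed measure is finite, time averages of bounded functions converge to their mean under the normalised speed measure. Otherwise, the fraction of time spent in any compact set tends to zero.

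\begin{Lemma}\label{lem:wave}
Every wave satisfies $\liminf_{t\to\infty}J_t(Z)\ge\ltc(k)$.
\end{Lemma}

\begin{proof}
If $\zeta$ is constant, then $J_t(Z)=\ell(k,\zeta,r\zeta^2)$. This is the value of the stable pair $(\zeta,0)$ in \eqref{eq:ltc}. Suppose now that $\zeta$ is not constant. It solves the autonomous equation
\[
\zeta'=r\zeta^2-F^{-1}\big(2(\Hm(\zeta)-v\zeta-b)\big),
\]
so it is strictly monotone, with finite limits $\zeta_\pm$, and $\zeta'\to0$ at $\pm\infty$. The process $y_t:=X_t-vt$ is a homogeneous diffusion with monotone drift $a(\zeta(y))-v$.

If its speed measure is infinite, it spends a vanishing fraction of time in compact sets. At $\pm\infty$ the running cost tends to $\ell(k,\zeta_\pm,r\zeta_\pm^2)\ge\ltc(k)$, and the claim follows.

If the speed measure is finite, the drift must be positive far to the left and negative far to the right. So $\zeta$ decreases, and $a(\zeta(y_*))=v$ at some point $y_*$. Set $z:=\zeta(y_*)$ and $\pi:=-\zeta'(y_*)$. Subtracting the wave equation at $y_*$ gives $F(r\zeta^2-\zeta')=F(rz^2+\pi)+2D(\zeta,z)$. Thus $\zeta(y_*+\cdot)=U'$ for the stable pair $(z,\pi)$. Take expectations in \eqref{eq:block}. By \eqref{eq:y}, its last three terms contribute $O(\sqrt t)$. By \eqref{eq:cost} and the ergodic theorem,
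\begin{equation}\label{eq:ergodic}
\lim_{t\to\infty}J_t(Z)=\frac{\int\ell(k,U',Q(U'))\,m}{\int m}=D(k,z)+\frac12F(rz^2+\pi)+\frac h2\bar S(z,\pi),
\end{equation}
which is at least $\ltc(k)$.
\end{proof}

\subsubsection*{Long periods without a reading}

Let $I_L(k)$ be the infimum of $J_L(u_x)$ over classical solutions $u$ of \eqref{eq:hjb} on an open strip containing $[0,L]\times\R$, with $u_x$ bounded by an arbitrary constant. The function $I_L$ is $\bar a$--Lipschitz in $k$. Taking $u=0$ shows that $0\le I_L(k)\le\ell(k,0,0)$.

We use three classical estimates, written for equations that run backward in time.
\begin{itemize}
\item[(E1)] For each $R>0$ there is $K_R$ such that every solution on $[0,L]\times\R$ satisfies $u(t',x')\ge u(t,x)-K_R$ whenever $t\ge0$, $1\le t'-t\le2$, $t'\le L-1$ and $|x'-x|\le R$. This is the Krylov--Safonov Harnack inequality \cite{KS} for $V=e^{-ru}$. By \eqref{eq:V}, $V$ solves a linear uniformly parabolic equation with bounded coefficients.
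\item[(E2)] If a solution $u$ has oscillation at most $R$ on a square of side $2$, then $Z=u_x$, $Z_x$, $Z_{xx}$ and $Z_t$ are bounded and H\"older continuous on the concentric square of side $1$. The constants depend only on $R$ and the model. This is the Evans--Krylov estimate \cite{Kry,Wang} for \eqref{eq:V}, followed by Schauder's estimate for difference quotients of $u$. The latter applies because $a$ and $S$ are Lipschitz.
\item[(E3)] Let $f\ge0$ be a locally Lipschitz weak solution of $f_t+(g_1f_x+g_0f)_x=0$ on $\R^2$, with $g_0,g_1$ bounded and $\inf g_1>0$. If $f(t_0,x_0)>0$, then $f>0$ on $(-\infty,t_0)\times\R$. This follows from the Harnack inequality in divergence form \cite{AS}.
\end{itemize}

\begin{Proposition}\label{prop:window}
For every $k\in\R$, we have $\liminf_{L\to\infty}I_L(k)\ge\ltc(k)$.
\end{Proposition}

\begin{proof}
Let $I$ be the lower limit. Choose a sequence $L\to\infty$ and solutions $u$, depending on $L$, with $u(0,0)=0$ and $J_L(Z)\to I$, where $Z=u_x$. Fix $\eta\in(0,1/12)$; constants may depend on $\eta$ and $k$. For real $i\in[1,6]$, define the decreasing boxes
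\[
B_i:=[i\eta L,(1-i\eta)L]\times[-(\bar a+7-i)L,(\bar a+7-i)L].
\]
A \emph{cutoff} between two boxes is a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on the smaller box and supported inside the larger one, with $|\chi_t|+|\chi_x|+|\chi_{xx}|\le K/L$.

\medskip
\noindent\emph{Step 1: $|u|\le KL$ on $B_1$.} By \eqref{eq:ell}, $\E\int_0^LZ^2(t,X_t)\drm t\le KL$. Then \eqref{eq:Y} gives $\E|u(L-1,X_{L-1})|\le KL$. Also $\E|X_{L-1}|\le KL$. So there is a point $x_*$ with $|x_*|+|u(L-1,x_*)|\le KL$.

Join $(0,0)$ to $(t,x)\in B_1$, and then to $(L-1,x_*)$, by straight segments. Their speeds are bounded in terms of $\eta$. Applying (E1) at most $L$ times along them gives $-KL\le u(t,x)\le u(L-1,x_*)+KL$.

\medskip
\noindent\emph{Step 2: interior bounds on $Z$.} Write $S$ for $S(q)$ and let $\Ac:=\partial_t+(a(Z)-rSZ)\partial_x+\frac12S\partial_{xx}$. Equation \eqref{eq:hjb} and its derivative give
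\[
\Ac u=c-\tfrac r2SZ^2,\qquad \Ac Z=0,
\]
where the effort cost $c$ is bounded by a constant $\bar c$. Let $\chi$ be a cutoff between $B_2$ and $B_1$, and set $M:=\max\chi|Z|$. Then
\begin{align*}
\Ac(\chi^2Z^2)&=S\chi^2Z_x^2+4S\chi\chi_xZZ_x+Z^2\Ac(\chi^2)\\
&\ge Z^2\big(\Ac(\chi^2)-4S\chi_x^2\big)\ \ge\ -\frac{K_1(1+M)}LZ^2,
\end{align*}
for a constant $K_1$. Let $\vartheta:=4K_1(1+M)/(rs_0L)$ and $\Phi:=\chi^2Z^2-\vartheta u$. We obtain $\Ac\Phi\ge\vartheta(\frac14rs_0Z^2-\bar c)$.

Consider a maximum point of $\Phi$ on $B_1$. If it is on the boundary, $\chi=0$ there. If it is interior, $\Ac\Phi\le0$ there, so $Z^2\le4\bar c/(rs_0)$. In either case, Step 1 gives
\[
M^2\le K+2\vartheta\max_{B_1}|u|\le K(1+M).
\]
Hence $|Z|\le M\le K$ on $B_2$.

Now take a square of side $2$ in $B_2$, centred at $(t_0,x_0)$. The maximum of $u(t,x)-(M+1)(x-x_0)^2$ over $|x-x_0|\le1$ is attained at interior points. There $u_{xx}\le2(M+1)$, so $u_t\ge-K$ by \eqref{eq:hjb}. This maximum therefore has time derivative at least $-K$ almost everywhere. In the same way, the minimum of $u(t,x)+(M+1)(x-x_0)^2$ has time derivative at most $K$. Both lie within $K$ of $u(t,x_0)$, so $u$ has oscillation at most $K$ on the square. By (E2),
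\begin{equation}\label{eq:holder}
Z,\ Z_x,\ Z_{xx},\ Z_t\ \text{ are bounded and H\"older continuous on $B_3$, uniformly in $L$.}
\end{equation}

\noindent\emph{Step 3: $Z$ is nearly flat on most of the box.} With $w:=\Hc(Z,Z_x)$, we have the conservation law
\begin{equation}\label{eq:cl}
Z_t+w_x=0.
\end{equation}
Write $w=\Hc(Z,0)+w_1$, so that $w_1Z_x\ge\frac12s_0Z_x^2$. Let $\Psi$ be a primitive of $z\,\partial_z\Hc(z,0)$. Multiplying \eqref{eq:cl} by $Z$ gives
\[
\big(\tfrac12Z^2\big)_t+\big(\Psi(Z)+Zw_1\big)_x=w_1Z_x.
\]
Integrate against a cutoff between $B_4$ and $B_3$. By \eqref{eq:holder}, $\iint_{B_4}Z_x^2\le KL$, and so $\iint_{B_4}|Z_x|\le KL^{3/2}$.

Let $\gamma$ be the H\"older exponent in \eqref{eq:holder}. For $0<\varrho\le1$, we have on $B_4$
\[
|Z_{xx}(t,x)|\le\varrho^{-1}\big(|Z_x(t,x+\varrho)|+|Z_x(t,x)|\big)+K\varrho^\gamma,\qquad |Z_t|\le K\big(|Z_x|+|Z_{xx}|\big).
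\]
Integrating, and letting $L\to\infty$ and then $\varrho\to0$, we get
\begin{equation}\label{eq:flat}
\iint_{B_{4.25}}\big(|Z_x|+|Z_t|\big)=o(L^2).
\end{equation}
This does not yet control the cost, because the consumer may stay inside a narrow front. The next step controls the fronts.

\medskip
\noindent\emph{Step 4: $Z$ rarely crosses its translates.} Fix $\omega\in\R^2$, and set $\Delta:=Z(\cdot+\omega)-Z$ and $G:=w(\cdot+\omega)-w$. For large $L$, we have on $B_4$
\[
\Delta_t+G_x=0,\qquad G=g_1\Delta_x+g_0\Delta,\qquad \tfrac12s_0\le g_1\le\tfrac12s_1,\quad|g_0|\le K.
\]
Define the distribution
\[
\Theta_\omega[Z]:=\partial_t|\Delta|+\partial_x\big(\sgn(\Delta)G\big).
\]
It is a non--negative measure on the interior of $B_4$. Indeed, for $f(x)=\sqrt{x^2+\varrho^2}$,
\[
\partial_tf(\Delta)+\partial_x\big(f'(\Delta)G\big)=f''(\Delta)\big(g_1\Delta_x^2+g_0\Delta\Delta_x\big)\ge-Kf''(\Delta)\Delta^2\ge-K\varrho,
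\]
and we let $\varrho\to0$. Test this measure against a cutoff between $B_5$ and $B_{4.5}$. By \eqref{eq:flat},
\begin{equation}\label{eq:cross}
\Theta_\omega[Z](B_5)\le\frac KL\iint_{B_{4.5}}\big(|\Delta|+|\Delta_x|\big)=o(L).
\end{equation}

\noindent\emph{Step 5: the consumer sees a wave.} Extend $Z$ from $[0,L]\times\R$ to an element of $C^1(\R^2)$. Let $\tau$ be uniform on $[6\eta L,(1-6\eta)L]$ and independent of $X$, and set
\[
Z^L:=Z(\tau+\cdot,X_\tau+\cdot).
\]
The drift of $X$ is bounded by $\bar a$ and its variance rate by $s_1$. So the event $\Omega_L:=\{(\tau,X_\tau)\in B_6\}$ has probability tending to one. By \eqref{eq:holder}, the laws of $Z^L$ are tight in $C^1(\R^2)$. Along a subsequence, $Z^L$ converges in law to a random function $Z^\infty$. This function is bounded, has bounded derivatives, and solves \eqref{eq:cl} in the sense of distributions on $\R^2$.

Let $\psi\ge0$ be a test function. For each path of $X$, a given point belongs to the support of $\psi(\cdot-\tau,\cdot-X_\tau)$ only for $\tau$ in an interval of bounded length. On $\Omega_L$ this support lies in $B_5$ when $L$ is large. Hence \eqref{eq:cross} gives
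\[
\E\big[\mathbf 1_{\Omega_L}\big|\langle\Theta_\omega[Z^L],\psi\rangle\big|\big]\le\frac{K_\psi}L\,\Theta_\omega[Z](B_5)\longrightarrow0.
\]
The map $Z\mapsto\langle\Theta_\omega[Z],\psi\rangle=-\iint(|\Delta|\psi_t+\sgn(\Delta)G\psi_x)$ is continuous on $C^1(\R^2)$. This follows from dominated convergence, since $\Delta_x=0$, and hence $G=0$, almost everywhere on $\{\Delta=0\}$. Using a countable family of test functions, we conclude that almost surely $\Theta_\omega[Z^\infty]=0$ for all rational $\omega$.

Fix such a realisation, and form $\Delta$ and $G$ from $Z^\infty$. Adding and subtracting the equations $\Theta_\omega=0$ and $\Delta_t+G_x=0$ shows that $\Delta^+$ and $\Delta^-$ both solve the equation in (E3). If each were positive somewhere, both would be positive everywhere at early enough times, which is impossible. So $\Delta$ does not change sign on $\R^2$. By continuity this holds for every $\omega$, and therefore no directional derivative of $Z^\infty$ changes sign.

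We finish with a standard connectedness argument. The two sets of unit vectors $\{\omega:\pm\,\omega\cdot\nabla Z^\infty\ge0\text{ on }\R^2\}$ are closed, opposite to each other, and cover the circle. So they meet, and $Z^\infty$ is constant in some direction. If this is the $x$--direction, \eqref{eq:cl} shows that $Z^\infty$ is constant. Otherwise $Z^\infty(t,x)=\zeta(x-vt)$, and \eqref{eq:cl} integrates to $\Hc(\zeta,\zeta')=v\zeta+b$. Thus $Z^\infty$ is almost surely a wave.

\medskip
\noindent\emph{Step 6: conclusion.} For $t\le6\eta L$, the Markov property and $\ell\ge0$ give
\[
\E[J_t(Z^L)]=\frac1t\,\E\int_\tau^{\tau+t}\ell(k,Z,q)(s,X_s)\drm s\le\frac{J_L(Z)}{1-12\eta}.
\]
By lower semicontinuity, $\E[J_t(Z^\infty)]\le I/(1-12\eta)$ for every $t$. Fatou's lemma and Lemma~\ref{lem:wave} then give $\ltc(k)\le I/(1-12\eta)$. Let $\eta\to0$.
\end{proof}

\subsubsection*{End of the proof}

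\noindent{\bf Proof of (i).} Let $k$ depend on time again. For an accepted metered contract, \eqref{eq:cost} and Jensen's inequality give
\[
\Cc(\xi)\ge\E\int_0^{NT}\ell(k(t),Z,q)\drm t .
\]
Fix $L$. Fill each interval $[t_{i-1},t_i)$ with as many consecutive closed windows of length $L$ as possible. The time left uncovered is at most $nL=o(N)$, and $\ell\ge0$ there.

Condition on the past at the start of a window $[s,s+L]$. By Proposition~\ref{prop:br} and translation invariance, the window contributes at least $L\big(I_L(k(s))-\bar a|\delta|L/N\big)$. Since $I_L$ is Lipschitz, summing over the windows gives, uniformly in the contract,
\[
\frac{\Cc(\xi)}N\ge\int_0^TI_L\big(\delta(T-t)\big)\drm t-o(1).
\]
Take the lower limit in $(N,n)$. Then let $L\to\infty$, using Fatou's lemma and Proposition~\ref{prop:window}.

\medskip
\noindent{\bf Proof of (ii).} Fix $\eta>0$. The expressions in \eqref{eq:ltc} are all $\bar a$--Lipschitz in $k$. So there is a finite set of stable pairs that contains an $\eta$--minimiser for every $k$ between $0$ and $\delta T$. In each period of length $L=NT/n$, use such a pair for the initial value $k_0$ of $k$.

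Since $L\to\infty$, \eqref{eq:y}, \eqref{eq:block} and the ergodic theorem bound the expected loss of the period by
\[
L\big(\ltc(k_0)+\eta+K|\delta|/n+o(1)\big),
\]
uniformly over the periods. By assumption $|\delta|/n\to0$. Sum over the periods and let $\eta\to0$ along a diagonal sequence. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}\label{app:sharp}

We first show that, with the other parameters fixed,
\begin{equation}\label{eq:smallmu}
\liminf_{\bar\mu\to0}\ltc(0)\ge\tfrac12\min_{q\ge0}\{F(q)+hS(q)\}.
\end{equation}
The pair $(0,0)$ has value $\frac12hs_1$ in \eqref{eq:ltc}. So only pairs with $F(q_0)\le hs_1$ matter, and for these $q_0$ and $z$ are bounded. Since $U$ is concave, every $\zeta$ in the range of $U'$ satisfies
\[
r\zeta^2\le Q(\zeta)\le q_0+2\bar a|\zeta-z|/s_0 .
\]
For $\bar a\le1$, this gives $|\zeta|\le K$ and then $Q(\zeta)\le q_0+K\bar a$, with $K$ independent of $\bar a$. Thus $\bar S(z,\pi)\ge S(q_0)-K\bar a$, and \eqref{eq:smallmu} follows.

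By Proposition~\ref{prop:lower}~(i), it remains to find usages for which $\min_{q\ge0}(F+hS)/F(h)$ is close to $C_\star$. Rescaling the $\lambda_j$, we may take $h=1$. Consider the probability measure $\nu(\drm s):=(6s-4s^3)e^{-s^2}\drm s$ on $(0,1/\sqrt2)$. Its tail is $\nu((s,\infty))=(se^{-s^2})'$ on this interval, so
\[
S_\infty(q):=\int\Big(1\wedge\frac s{\sqrt q}\Big)\nu(\drm s)=
\begin{cases}
e^{-q}, & 0\le q\le\frac12,\\
e^{-1/2}(2q)^{-1/2}, & q\ge\frac12.
\end{cases}
\]
Let $F_\infty(q):=\int_0^qS_\infty$. Then $F_\infty+S_\infty$ equals $1$ on $[0,\frac12]$ and increases afterwards, while
\[
F_\infty(1)=1-e^{-1/2}+(\sqrt2-1)e^{-1/2}=1/C_\star .
\]

Approximate $\nu$ weakly by probability measures with finitely many positive atoms. To an atom at $s$, associate a usage with $\lambda_j=s^{-2}$ and with $\sigma_j^2$ equal to its mass. Let $\varepsilon\to0$ as well. Then $S\to S_\infty$ pointwise on $[0,\infty)$. The convergence is locally uniform, because the functions are monotone and the limit is continuous. The same holds for $F\to F_\infty$. Since $F$ increases and $F_\infty$ is unbounded, we get $\min_{q\ge0}(F+S)\to1$ and $F(1)\to1/C_\star$.

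Fix a close enough approximation, and then a small enough $\bar\mu>0$. This proves the first claim. The second follows from it and Proposition~\ref{prop:upper}~(i). \qed

\subsection{Proofs of Corollary \ref{cor:gap} and Proposition \ref{prop:linear}}\label{app:comp}

\noindent{\bf Proof of Corollary \ref{cor:gap}.} By \eqref{eq:ergodic}, the value of a stable pair in \eqref{eq:ltc} is $\E[\ell(k,\zeta,Q(\zeta))]$. Here $\zeta=z$ if $\pi=0$, and otherwise $\zeta=U'(y)$, where $y$ has density $m/\!\int m$. By concavity of $F$,
\begin{equation}\label{eq:conc}
\ell(k,\zeta,q)\ge D(k,\zeta)+\tfrac12F(h+r\zeta^2).
\end{equation}
So $\ltc\ge\lsb$ when $p=0$. We claim that $\ltc(0)>\frac12F(h)=\lsb(0)$.

The assumption $\lambda_jh>1$ gives $S(h)<S(0)$, and hence $\ell(0,0,0)=\frac12hS(0)>\frac12F(h)$. By continuity, there is $\eta_0>0$ such that $\ell(0,\zeta,q)\ge\frac12F(h)+\eta_0$ whenever $|\zeta|\le\eta_0$ and $|q-r\zeta^2|\le\eta_0$.

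The function $\log\big(S(Q(U'))\,m\big)$ is $(2\bar a/s_0)$--Lipschitz. So the density of $y$ is bounded by a constant $K$ that does not depend on the pair. As $U'$ is monotone and $Q(\zeta)-r\zeta^2=|U''(y)|$, the event
\[
\big\{|\zeta|\le\eta_1,\ Q(\zeta)-r\zeta^2>\eta_0\big\}
\]
has probability at most $2K\eta_1/\eta_0$. It is empty if $\pi=0$. Choose $\eta_1\in(0,\eta_0]$ so that this bound is at most $\frac12$. Outside the event, the choice of $\eta_0$ and \eqref{eq:conc} give $\ell-\frac12F(h)\ge\eta_0\wedge\frac12rs_0\eta_1^2$. On the event, $\ell\ge\frac12F(h)$. This proves the claim.

Both $\ltc$ and $\lsb$ are continuous, and $k(T)=0$. So if $p=0$ or $\delta=0$, then $\int_0^T\ltc(k(t))\drm t>\int_0^T\lsb(k(t))\drm t$. If the corollary failed, there would be a sequence with $N\to\infty$, $n/N\to0$ and $\limsup\Cc_{N,n}/\Csb\le1$. This contradicts Proposition~\ref{prop:lower}~(i). \qed

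\medskip
\noindent{\bf Proof of Proposition \ref{prop:linear}.} Under a linear rebate, verification shows that the best response has drift $Na(z(t))$ and variance rate $NS(rz(t)^2)$. The producer's loss is then Gaussian, and an accepted rebate costs at least
\[
N\int_0^T\inf_{z\in\R}\Big\{D(k(t),z)+\frac12F(rz^2)+\frac12\big(h+p(z-k(t))^2\big)S(rz^2)\Big\}\drm t .
\]
Take one usage, with $\sigma=1$, $\lambda=1/(r\delta^2T^2)$ and $A_{\max}>|\delta|T$. Then $S(rk(t)^2)=1$ for all $t$. For $t<T$, we have $k(t)\in(-A_{\max},0)$ and $D(k(t),z)=\frac12\bar\mu\big(k(t)+z^-\wedge A_{\max}\big)^2$. As $\bar\mu\to\infty$, the infimum therefore increases to the value at $z=k(t)$, which is at least $h/2$. By monotone convergence, the cost is at least $NTh/4$ for large $\bar\mu$.

On the other hand, take $z=k$ in \eqref{eq:sb} and $\varepsilon\le(1+\lambda h)^{-1/2}$. For every $\bar\mu$,
\[
\Csb\le\tfrac12NT\,F(h+\lambda^{-1})\le NT\,\lambda^{-1}\sqrt{1+\lambda h}.
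\]
The ratio is at least $\lambda h/(4\sqrt{1+\lambda h})$. Choose $h$ so that this exceeds $C$, then $\varepsilon$, and then $\bar\mu$. \qed

\end{document}
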